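# Causal Bounds and Saturated Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints and causal bounds for a DAG with unobserved confounders are often obtained from the convex hull of finitely many deterministic models. We ask when nothing is lost by taking this hull. Without observed instruments, the hull contains every distribution, so the question becomes whether the graph imposes any constraint at all. Henson, Lal and Pusey gave a graphical condition under which a DAG imposes nothing beyond conditional independence, and it has been conjectured that their condition is necessary. We disprove the conjecture with a graph that fails the condition and yet generates every distribution on all finite sample spaces. Its confounders each miss some variables, but together they reproduce any distribution that a global confounder could. We then show that no efficient criterion can replace the condition unless P = NP. It is coNP-hard to decide whether a graph imposes no constraints, whether its model is convex, or whether its polytope bounds on an average causal effect are sharp.

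## 1 Introduction

A causal graph with unobserved confounders is used for two purposes: to test the assumptions it encodes, and to bound effects which it does not identify. For a discrete instrumental variable both problems concern a polytope, whose facets give the instrumental inequality (Pearl, 1995) and the sharp bounds of Balke and Pearl (1997). Following Dawid (2003), Ramsahai (2007) obtains such polytopes by transforming the extreme points of the parameter space and taking their convex hull, and proposes this as a method for DAGs in general.

The resulting inequalities are valid, but they describe the model completely only if the model is convex. Sachs et al. (2023) give a class of graphs for which linear programming yields sharp bounds, and Sachs et al. (2026) use polytopes to derive complete constraints for a class of hidden variable models. Bellot (2026) gives a graphical criterion for a reduced form of the bounding program to be linear. We ask whether one can read from the graph that the polytope gives the exact answer.

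The simplest case already arises in §3 of Ramsahai (2007), where the method returns only trivial inequalities. When this happens, either the graph has no testable implication or the hull has erased it. Henson, Lal and Pusey (2014) gave a sufficient condition for a graph to imply nothing beyond its conditional independence relations. The claim that it is also necessary is known as the HLP conjecture. Evans (2023) proved that a model without inequality constraints is that of some DAG without confounders. Khanna et al. (2024) confirmed the conjecture for the thousands of graphs with at most four observed variables, apart from three cases which they left unresolved.

We show that the conjecture is false, and that exactness of the polytope is coNP-hard to decide, both for constraints and for bounds. Both results come from a family of graphs, defined in §3, in which many partial confounders do the work of a global one. In §4 we show how these graphs generate an arbitrary distribution, and in §5 we relate this to causal bounds. The counterexample and the hardness result are given in §6.

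Three ingredients are borrowed. Lemma 2 is the entropy splitting argument of Csiszár et al. (1990), applied to bipartite matchings. Lemma 4 uses the insensitivity of a sum to a few of its terms, as in collective coin flipping (Ben-Or and Linial, 1985). Lemma 5 uses perfect correlation to restrict the confounders on which a variable depends, as in Fritz (2012).

## 2 Properties of a Hidden Variable Model

Let $G$ be a DAG with observed vertices $V$ and some unobserved, parentless vertices, called *confounders*. The observed variables have finite sample spaces, and a joint value $x$ is called an *outcome*. Write $\mathrm{pa}(v)$ for the observed parents of $v$. A vertex *sees* the confounders which are its parents. The *blind set* of a confounder consists of the observed vertices which do not see it. A set of vertices is *independent* if no edge joins two of them.

A model for $G$ gives the confounders independent distributions, and makes each observed variable a function of its parents and of private noise. In the graphs constructed below every observed vertex sees a confounder, to which its noise can be appended, so the noise is omitted. Let $\mathcal M(G)$ be the set of resulting distributions of $V$. We call $G$ *saturated* if $\mathcal M(G)$ contains every distribution, for all finite sample spaces.

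The polytope method takes the convex hull of the deterministic models, in which all confounders are constant. These give every point mass, so the hull is the whole simplex. Hence

$$\text{the polytope equals }\mathcal M(G)\iff \mathcal M(G)\text{ is convex}\iff \mathcal M(G)\text{ contains every distribution}. \tag{1}$$

For binary $B$ and $C$, let

$$\alpha=P(C=1\,\|\,B=1)-P(C=1\,\|\,B=0),$$

where $\|$ denotes intervention. Taking the hull of the pairs $(P,\alpha)$ given by deterministic models yields the *polytope bounds* on $\alpha$. They are *sharp* if, for every $P\in\mathcal M(G)$, both bounds are attained by models with distribution $P$.

By Carathéodory's theorem, applied to one confounder at a time, the confounders can be made finite without changing $(P,\alpha)$. The number of values needed depends only on the observed sample spaces (compare Rosset et al., 2018). In particular, the set of attainable pairs $(P,\alpha)$ is compact.

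We construct models by specifying the whole outcome at once.

**Lemma 1.** *Let the confounders be independent, each finite or real valued. Let the outcome $X$ be a function of them which depends on the real ones through finitely many linear inequalities. Suppose that, for every $v\in V$, any two configurations of the confounders which agree on those seen by $v$, and give the same $X_{\mathrm{pa}(v)}$, also give the same $X_v$. Then the distribution of $X$ is in $\mathcal M(G)$.*

*Proof.* Given values of all the parents of $v$, assign to $v$ the common value of $X_v$ over the configurations consistent with them, or a fixed value if there are none. These functions are measurable, since projections of finite unions of polyhedra are again of that form. By induction along a topological order, they generate $X$. ∎

## 3 Model

A *two-source graph* has observed vertices $\{Y,Z\}\cup W$. The sources $Y$ and $Z$ have no observed parents. Every vertex of $W$ is a child of at least one source, and the edges within $W$ form an arbitrary DAG. The confounders are as follows, where $k\ge1$ and $Q_1,\dots,Q_k$ are disjoint subsets of $W$.

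| Confounder | Blind set |
|---|---|
| $K_Y$ | $\{Y\}$ |
| $K_Z$ | $\{Z\}$ |
| $U_0$ | $W$ |
| $U_t$, $1\le t\le k$ | $Q_t$ |

We call $K_Y$ and $K_Z$ the *keys*. Each is named after the source from which it is hidden. Any two observed vertices see a common confounder, so there are no d-separation relations among the observed variables.

**Theorem 1.** *Let $G$ be a two-source graph and let $r\ge1$. Suppose that no independent subset of $W$ meets more than $r$ of the sets $Q_1,\dots,Q_k$. If*

$$k>(3600\,r)^2,$$

*then $G$ is saturated.*

The threshold does not depend on the sample spaces. Distributions are generated exactly, including those with zeros.

## 4 Generating an Arbitrary Distribution

This section proves Theorem 1. We write the target distribution $P$ as a sum of a few pieces, each of which can be generated from $U_0$ and one key. A global confounder could simply announce which piece to use. We use the sum of $U_1,\dots,U_k$ instead, which every vertex knows approximately. The pieces are arranged so that, whenever a vertex is unsure which one has been chosen, its parents tell it what to do.

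### 4.1 Pieces

Write $y(x)$ and $z(x)$ for the source coordinates of an outcome. A *row* is the set of outcomes with a given $y$, a *column* is the set with a given $z$, and a *cell* is the set with both given. A *matching* is a set of outcomes with at most one in each row and at most one in each column.

A *piece of type $Y$* is a nonzero measure on outcomes, together with a way of sampling from its normalisation of the following form. Draw a random matching $M$ and, independently, a value $D$ of $Y$. The matching must always meet row $D$, and the sample is its element in that row. Pieces of type $Z$ are defined in the same way with columns.

**Lemma 2.** *Every nonzero finite measure on outcomes is a sum of at most two pieces.*

The proof is in Appendix A.

A measure supported in one row is a piece of type $Y$ in a particularly simple way: $D$ is constant and $M$ consists of a single sampled outcome. We call this a *row piece*, and define a *column piece*, of type $Z$, likewise.

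Two pieces are *separated* if no row or column meets both supports. They are *aligned* in any of the following cases:

- both are row pieces in the same row;
- both are column pieces in the same column;
- one is a row piece, the other is a column piece, and both are supported in the same cell.

They are *compatible* if they are separated or aligned.

**Lemma 3.** *Every distribution $P$ is a sum of pieces, which can be divided into hubs $H_1,\dots,H_m$ and guests, such that:*

1. *consecutive hubs are compatible;*
2. *each guest is assigned to a compatible hub, its host;*
3. *a hub with $g$ guests has mass at least $(g+1)/600$.*

*Proof.* Zero measures are discarded throughout.

*Case 1: some cell has mass at least $1/100$.* Divide the restriction of $P$ to this cell into two equal halves. Make one a row piece $H_1$ and the other a column piece $H_2$. The rest of the cell's row is a row piece, hosted by $H_1$. The rest of its column is a column piece, hosted by $H_2$.

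By Lemma 2, what remains is a sum of at most two pieces. These are separated from both hubs, and we assign at most one to each. Each hub has mass at least $1/200$ and at most two guests.

*Case 2: every cell has mass below $1/100$, but some row or column has mass at least $1/50$.* By symmetry suppose it is a row. Divide the columns into classes $S_1,S_2$, adding each in turn to the class which currently has less mass in this row. The final masses differ by less than $1/100$, so both exceed $1/200$. Let $H_1,H_2$ be the corresponding row pieces.

Outside the row, apply Lemma 2 separately to the two classes of columns. Assign the pieces in $S_2$ to $H_1$ and those in $S_1$ to $H_2$. Each hub has at most two guests and is separated from them.

*Case 3: every row and column has mass below $1/50$.* List the rows, and cut the list when its cumulative mass first reaches $1/3$ and $2/3$. This gives classes $R_1,R_2,R_3$, each of mass greater than $1/3-1/50=47/150$.

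Assign the columns independently and uniformly to classes $S_1,S_2,S_3$, and put $m_i=P(Y\in R_i,Z\in S_i)$. Then $E\,m_i>47/450$, and

$$\sum_i\operatorname{Var}m_i=\frac29\sum_{i,z}P(Y\in R_i,Z=z)^2\le\frac29\cdot\frac1{50}=\frac1{225}.$$

Some assignment therefore has $|m_i-E\,m_i|\le1/15$ for all $i$, and hence $m_i>1/30$.

Apply Lemma 2 to each of the nine blocks $R_i\times S_j$. Let $H_i$ be a piece of largest mass in $R_i\times S_i$. The hubs are pairwise separated and have mass greater than $1/60$. To $H_i$ assign the pieces of the two off-diagonal blocks not involving the index $i$, and the remaining piece of the diagonal block with index $i+1$ modulo 3. Each hub has at most five guests and is separated from them. ∎

For every piece $p$ draw an independent pair $(M_p,D_p)$, and call the resulting sample $X_p$ its *candidate*. Store $D_p$ in $U_0$. Store $M_p$ in $K_Y$ if $p$ has type $Y$, and in $K_Z$ otherwise. The following facts are immediate.

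**(a)** The confounders seen by $Y$ determine $y(X_p)$, and those seen by $Z$ determine $z(X_p)$. For example, $y(X_p)=D_p$ for type $Y$, while for type $Z$ the vertex $Y$ sees both $M_p$ and $D_p$.

**(b)** The keys, together with either $y(X_p)$ or $z(X_p)$, determine $X_p$. This is because $M_p$ is a matching.

**(c)** The candidates of two aligned pieces are functions of the keys. Each source either has the same constant value on both pieces or sees the key which determines both candidates.

### 4.2 Choosing a Piece

Let $U_1,\dots,U_k$ be uniform on $[0,2)$. For $O\subseteq\{1,\dots,k\}$ with $|O|\le r$, let $F_O$ be the distribution function of $\sum_{t\notin O}U_t$. Put

$$T_O=F_O\Big(\sum_{t\notin O}U_t\Big),\qquad T=T_\emptyset,\qquad \eta=\frac{2r}{\sqrt k}.$$

The hypothesis of Theorem 1 says that $3\eta<1/600$.

**Lemma 4.** *Each $T_O$ is uniform on $[0,1]$, and $|T_O-T|\le\eta$ always. Changing one of $U_1,\dots,U_k$ changes $T$ by at most $\eta$.*

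The proof is in Appendix A.

Divide $[0,1]$ at points $0=\tau_0<\tau_1<\dots<\tau_m=1$, so that $\tau_i-\tau_{i-1}$ is the total mass of $H_i$ and its guests. Inside $[\tau_{i-1},\tau_i]$ place one closed interval for each guest, with length equal to its mass. Leave equal gaps between these intervals and at both ends. By Lemma 3, every gap is longer than $3\eta$.

Call the guest intervals and the points $\tau_1,\dots,\tau_{m-1}$ *landmarks*. Each landmark $e$ belongs to a compatible pair of pieces $p,q$, namely a guest and its host or two consecutive hubs. We give it a set $O(e)$ of omitted indices.

If $p,q$ are separated, let $O(e)=\emptyset$. If they are aligned, let

$$I(e)=\{w\in W:\ X_p\text{ and }X_q\text{ agree on }\mathrm{pa}(w)\text{ but differ at }w\},$$

$$O(e)=\{t:\ Q_t\cap I(e)\ne\emptyset\}. \tag{2}$$

No member of $I(e)$ is a parent of another. Thus $I(e)$ is independent, and $|O(e)|\le r$.

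A guest interval $e$ *passes its test* if $T_{O(e)}\in e$. A point $e=\tau_i$ passes if $T_{O(e)}>\tau_i$. Choose a piece $J$ as follows:

- If a guest interval passes, choose that guest.
- Otherwise choose $H_{1+j}$, where $j$ is the number of points which pass.

The outcome is $X=X_J$.

Any two of the statistics $T_{O(e)}$ differ by at most $2\eta$, which is less than a gap. Hence at most one guest passes, and the events that $\tau_1,\tau_2,\dots$ pass are nested. Moreover, if a guest of $H_i$ passes, then exactly $i-1$ points pass.

Now condition on $U_0$ and the keys. This fixes the candidates and the sets $O(e)$, and each statistic remains uniform. A guest is therefore chosen with probability equal to its mass. Exactly $i-1$ points pass with probability $\tau_i-\tau_{i-1}$. Subtracting the masses of its guests shows that $H_i$ is also chosen with probability equal to its mass. So $J$ is independent of the candidates, and $X$ has distribution exactly $P$.

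### 4.3 Verification

We check the condition of Lemma 1. Fix $v$, and take two configurations which agree on the confounders seen by $v$ and give the same values to $\mathrm{pa}(v)$. Quantities in the second configuration carry a prime. We must show that $X_v=X'_v$.

Suppose $J=J'$. If $v$ is a source, the conclusion is (a). If $v\in W$, it follows from (b), since $v$ sees both keys and has a source as a parent.

Suppose $J\ne J'$. Then some landmark $e$ passes in just one configuration, so the closed segment between its two statistics meets $e$. The sets $Q_t$ are disjoint, so the configurations differ in at most one of $U_1,\dots,U_k$. Hence $|T-T'|\le\eta$, and the whole segment lies within $2\eta$ of each of $T$ and $T'$.

It follows that every statistic, in both configurations, lies within $3\eta$ of $e$. It therefore lies in $e$ or in an adjoining gap. Consequently $\{J,J'\}$ is the pair $\{p,q\}$ belonging to $e$. There are four cases.

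1. *The pair is separated and $v$ is a source.* Then $O(e)=\emptyset$ and $v$ sees all the $U_t$. The test cannot have changed, so this case does not occur.

2. *The pair is separated and $v\in W$.* Then $X$ and $X'$ differ at both sources. One source is a parent of $v$, so this case does not occur either.

3. *The pair is aligned and $v$ is a source.* If $v$ sees the key determining both candidates, then $O(e)$ and its statistic are unchanged, which is impossible. By (c), $v$ therefore has the same value on both pieces.

4. *The pair is aligned and $v\in W$.* Since $v$ sees both keys, $X_p$, $X_q$ and $O(e)$ are unchanged. The test has changed, so some $U_t$ with $t\notin O(e)$, $t\ge1$, has changed. Thus $v\in Q_t$, and Eq.(2) gives $v\notin I(e)$. The two candidates agree on $\mathrm{pa}(v)$, so they agree at $v$.

Lemma 1 now gives $P\in\mathcal M(G)$, proving Theorem 1. ∎

## 5 Bounding Causal Effects

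Theorem 1 applies when independent sets meet few of the blind sets. At the other extreme there is a constraint. Call an independent set $I\subseteq W$ a *witness set* if every $Q_t$ contains both a vertex of $I$ which is not a child of $Z$ and a vertex of $I$ which is not a child of $Y$.

Given a witness set, define a distribution $P^*$ on binary variables as follows. The pair $(Y,Z)$ is uniform on $\{(0,0),(0,1),(1,0)\}$. A vertex of $I$ equals $Z$ if it is not a child of $Z$, and equals $Y$ otherwise. All other vertices of $W$ equal zero.

**Lemma 5.** *Suppose $G$ has a witness set, and add a confounder $A$ seen by every observed vertex. Consider a model for the enlarged graph with distribution $P^*$, whose confounders have finitely many values, all of positive probability. Then the event $E=\{Y=Z=0\}$ is not a function of the confounders other than $A$. In particular, $P^*\notin\mathcal M(G)$.*

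*Proof.* Change a single $U_t$, $0\le t\le k$, and suppose $Y$ does not change. Take $w\in I$ which does not see $U_t$ and is not a child of $Z$. Its parents in $W$ lie outside $I$ and are zero. So none of its parents changes, and neither does $w=Z$. Likewise, if $Z$ does not change, neither does $Y$.

Thus the sources change together or not at all. Since $(1,1)$ is impossible, $E$ does not depend on $U_0,\dots,U_k$.

Suppose $E$ does not depend on $A$ either, so that it is a function of $(K_Y,K_Z)$. Choose values $(\kappa_Y,\kappa_Z)$ at which it occurs. As $Z$ does not see $K_Z$, we have $Z=0$ whenever $K_Y=\kappa_Y$. As $Y$ does not see $K_Y$, it follows that $Y=0$ exactly when $E$ occurs at $(\kappa_Y,K_Z)$.

So $Y$ is a function of $K_Z$ alone, and similarly $Z$ is a function of $K_Y$ alone. They are then independent, contrary to the definition of $P^*$. The last assertion follows by taking $A$ constant. ∎

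Now form a graph $G^+$ from a two-source graph $G$. Add a binary exposure $B$ and a binary response $C$, with the edge $B\to C$, and let both see every confounder of $G$. Add also a confounder $A$ with blind set $\{C\}$. Thus $A$ is an unobserved instrument for the effect of $B$ on $C$, and the observed variables of $G$ are covariates which may carry traces of it.

Write $C_b$ for the value of the function defining $C$ when its argument $B$ is set to $b$. In a deterministic model, $C_1-C_0$ can be $0$ or $1$ if $B=C$, and $-1$ or $0$ otherwise. The polytope bounds for $G^+$ are therefore

$$P(B=C)-1\le\alpha\le P(B=C). \tag{3}$$

These are the bounds of Robins (1989) and Manski (1990) in the absence of an instrument.

**Theorem 2.** *If $G$ is saturated, the bounds in Eq.(3) are sharp for $G^+$, for all finite sample spaces of the covariates. If $G$ has a witness set, they are not sharp, even when all observed variables are binary.*

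*Proof.* Suppose $G$ is saturated. Generate the covariates without using $A$. Both $B$ and $C$ see all the confounders used, so both can compute the covariates. With extra randomness appended to $U_0$, they can draw a common value of $(B,C_0,C_1)$ from any conditional distribution given the covariates. This realises every point of the polytope.

Suppose instead that $G$ has a witness set. Give the covariates distribution $P^*$, let $B$ be the indicator of $E$, and let $C=0$. This distribution can be generated using $A$ alone. Its upper bound in Eq.(3) is $P(B=0)=2/3$.

In any model with this distribution, $C_1=0$ whenever $B=1$. So $\alpha=2/3$ requires $C_1=1-B$ almost surely. But $C_1$ does not depend on $A$, contradicting Lemma 5. By compactness, the sharp upper bound is strictly less than $2/3$. ∎

## 6 Graphical Criteria

### 6.1 The Henson–Lal–Pusey Condition

Henson, Lal and Pusey (2014) allow four operations on a graph:

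1. Delete an edge.
2. Delete an isolated unobserved vertex.
3. Add $v\to w$ if there is a directed path from $v$ to $w$ whose interior vertices are unobserved.
4. Add $v\to w$ if $v$ has an unobserved parent and every parent of $v$ is a parent of $w$.

Their condition is that some sequence of these operations gives a DAG with no unobserved vertices and no additional conditional independence relations. It implies that $\mathcal M(G)$ consists of all distributions satisfying the d-separation relations of $G$. The HLP conjecture is the converse.

Let $G_k$ be the two-source graph whose observed part consists of two disjoint complete DAGs, ordered as

$$Y,Y_1,\dots,Y_k\qquad\text{and}\qquad Z,Z_1,\dots,Z_k,$$

with $Q_t=\{Y_t,Z_t\}$.

**Theorem 3.** *For $k>7200^2$, the graph $G_k$ is saturated but fails the Henson–Lal–Pusey condition. The HLP conjecture is therefore false.*

*Proof.* An independent set has at most one vertex in each complete DAG. So Theorem 1 applies with $r=2$, and $G_k$ is saturated.

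Suppose the condition holds. Since $G_k$ has no d-separation relations, the final DAG must be complete. Let $v$ be its first vertex.

Operations 3 and 4 only add edges into vertices which already have a parent, so the confounders remain parentless. Consequently operation 3 adds nothing new, and operation 4 only adds edges between observed vertices. In particular, no vertex ever gains an unobserved parent.

In $G_k$, no observed vertex is a parent of all the others. Thus operation 4 adds an edge out of $v$ at least once. On the last such occasion $v$ sees some confounder $L$, which it must have seen at all earlier stages. Every vertex which receives a new edge from $v$ therefore sees $L$ at that time, and hence sees $L$ in $G_k$.

It follows that the blind set of $L$ in $G_k$ consists of original children of $v$. But none of the blind sets $\{Y\}$, $\{Z\}$, $W$ and $\{Y_t,Z_t\}$ is contained in the set of children of an observed vertex. ∎

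### 6.2 Hardness

We use the following gap form of the theorem of Zuckerman (2007), which derandomises that of Håstad (1999). For every $\varepsilon>0$, it is NP-hard to distinguish undirected graphs on $N$ vertices having an independent set of size at least $N^{1-\varepsilon}$ from those whose independent sets all have size at most $N^\varepsilon$.

**Theorem 4.** *Each of the following properties of a DAG with confounders is coNP-hard to decide:*

1. *Its model contains every distribution.*
2. *Its model is convex, or equivalently equals its polytope.*
3. *Its model is defined by its d-separation relations.*
4. *Its polytope bounds on a specified average causal effect are sharp.*

*This holds whether the property is required for all finite sample spaces or only for binary observed variables.*

*Proof.* Take $\varepsilon=1/10$, and let $\Gamma$ be an instance on $N$ vertices. We may assume that $N$ exceeds any fixed constant. Choose a prime $k$ with $N^{1/3}\le k\le3N^{1/3}$, and label the vertices of $\Gamma$ by distinct vectors in $\mathbb F_k^3$.

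For each of the $k^4$ affine maps $h:\mathbb F_k^3\to\mathbb F_k$, take a copy of $\Gamma$ and give its vertex $u$ the colour $h(u)$. Join every two vertices in different copies, and orient all edges according to a linear order. Call the resulting DAG $\Gamma^*$. Each independent set of $\Gamma^*$ lies within one copy of $\Gamma$.

Let $W$ consist of two copies of $\Gamma^*$ with no edges between them. The vertices of the first are children of $Y$, and those of the second are children of $Z$. Number the colours $1,\dots,k$, and let $Q_t$ contain all vertices of colour $t$. This defines a two-source graph $G$ in polynomial time.

If the independent sets of $\Gamma$ have size at most $N^{1/10}$, we may take $r=2N^{1/10}$. For large $N$,

$$(3600r)^2=7200^2N^{1/5}<N^{1/3}\le k,$$

so $G$ is saturated by Theorem 1.

Suppose instead that $\Gamma$ has an independent set $I_0$ of size at least $N^{9/10}$. For a uniformly random affine map $h$, the values $h(u)$ are uniform and pairwise independent. By Chebyshev's inequality, a given colour is absent from $I_0$ with probability at most $k/|I_0|$. Some colour is absent with probability at most

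$$\frac{k^2}{|I_0|}\le 9N^{2/3-9/10}<1.$$

So in some copy of $\Gamma$, the set $I_0$ carries every colour. Taking this set in both halves of $W$ gives a witness set. By Lemma 5, some distribution on binary variables is outside $\mathcal M(G)$.

This proves hardness of property 1. Property 2 is equivalent to it by Eq.(1). So is property 3 for these graphs, since they have no d-separation relations. For property 4, pass from $G$ to $G^+$ and apply Theorem 2. ∎

## 7 Conclusion and Discussion

Taking a convex hull amounts to adding a confounder which every variable sees. A graph can already be as flexible as this for a reason which the Henson–Lal–Pusey operations do not detect. That reason is quantitative: there are many confounders with disjoint blind sets, and an independent set can meet only a few of those sets.

By Theorem 4, no polynomial-time criterion determines when the polytope method is exact unless P = NP. Nor can a system of graph operations certify every exact case by polynomially long, efficiently checkable derivations, unless NP = coNP. The same holds for observational equivalence of two hidden variable DAGs, since one of them may be taken to be a complete DAG.

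The counterexample has about $10^8$ observed vertices. We have not optimised the constants, and the size of the smallest counterexample remains open. Our confounders have many children, so the results do not settle the corresponding questions when each confounder has only two. We have also not determined whether saturation over all finite sample spaces is decidable.

## A Appendix: Matchings and Sums

**Proof of Lemma 2.** Let $\nu$ be the measure. Maximise $\sum_x\nu(x)\log q(x)$ over nonnegative vectors $q$ on the support of $\nu$ whose sum over each row and each column is at most one. A maximiser exists and is strictly positive. The constraints are linear, so there are Lagrange multipliers $\beta_y,\gamma_z\ge0$ with

$$\nu(x)=q(x)\,\beta_{y(x)}+q(x)\,\gamma_{z(x)}. \tag{4}$$

A multiplier is positive only if the corresponding sum equals one.

Regard outcomes as edges of a bipartite multigraph between rows and columns. The constraints define its matching polytope, whose vertices are indicators of matchings. Hence there is a random matching $M$ with $\Pr(x\in M)=q(x)$. It always meets every row with $\beta_y>0$.

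If $\beta\ne0$, draw $D$ independently with probabilities proportional to $\beta$. The element of $M$ in row $D$ has distribution proportional to $q(x)\beta_{y(x)}$. Thus the first term of Eq.(4) is zero or a piece of type $Y$. Likewise the second is zero or a piece of type $Z$. ∎

**Proof of Lemma 4.** Write $\Sigma_O=\sum_{t\notin O}U_t$, $\Sigma=\Sigma_\emptyset$ and $F=F_\emptyset$. Since $k>r$, each $\Sigma_O$ has a continuous distribution, so $T_O$ is uniform.

Each $U_t$ is the sum of a fair bit and an independent uniform variable on $[0,1)$. The sum of the $k$ bits and one of these uniform variables has density at most

$$2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}.$$

Adding the other independent terms preserves this bound. So $F$ is Lipschitz with constant $k^{-1/2}$, and changing one $U_t$ changes $T$ by at most $2/\sqrt k\le\eta$.

Finally, $\Sigma_O\le\Sigma\le\Sigma_O+2r$, which gives $F(s)\le F_O(s)\le F(s+2r)$ for every $s$. Both $T$ and $T_O$ therefore lie in $[F(\Sigma_O),F(\Sigma_O+2r)]$, an interval of length at most $\eta$. ∎
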